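# Identifiability of Normal Variance-Mean Mixtures from Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal variance-mean mixtures (NVMMs) have recently been proposed as latent models for quantized data. We ask how many quantization levels are needed to determine their location, skewness, and scatter. Counting parameters suggests four levels, that is, two bits. We prove that two bits suffice exactly when the posterior mean of the mixing variable is convex in the latent signal and the mixing law is not exponential. We then give the exact number for every generalized hyperbolic model. With known mixing parameters $(\lambda,\chi,\psi)$, it is four if $\chi\psi\ge\lambda(1-\lambda)$ and five otherwise, wherever the thresholds lie. The one exception is the asymmetric Laplace model, which no finite quantizer identifies. The same inequality decides whether the skewness parameter orders the family in the sense of van Zwet. Apart from boundary cases, the minimal number of levels already makes maximum likelihood asymptotically normal at the parametric rate in every dimension.

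## 1. Introduction

A quantizer keeps only the interval in which each measurement falls. Given thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_e=\infty$, an $e$-level quantizer maps a signal $\boldsymbol x\in\mathbb R^d$ to

$$\boldsymbol y=\mathcal Q(\boldsymbol x),\qquad y_i=l\quad\text{if } x_i\in[\tau_{l-1},\tau_l). \tag{1}$$

Gao et al. (2026) model $\boldsymbol x$ by an NVMM with a known mixing law. They estimate its parameters from $\boldsymbol y$ by an expectation conditional maximization (ECM) algorithm that accepts any number of levels. They note that one bit leaves a scale ambiguity in Gaussian and elliptical models, but do not determine how many bits remove all ambiguity.

In this paper, we determine that number. Each coordinate has three parameters, so at least three thresholds are needed in dimension one. Whether three suffice is a global question about how often two distribution functions of the family can meet.

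Our approach is to move the skewness parameter while holding a quantile level fixed. The quantile then travels at a speed equal to the posterior mean of the mixing variable, which is the weight that the E-step averages in order to update the skewness. Convexity of this weight gives a two-bit criterion for arbitrary mixing laws. In the generalized hyperbolic (GH) family, convexity fails precisely on a half-disc of mixing parameters. There we follow the derivatives of the quantile function along the motion and prove that one additional threshold restores identification.

## 2. Problem Formulation

The NVMM model is

$$\boldsymbol x=\boldsymbol\mu+z\boldsymbol\xi+(z\boldsymbol\Sigma)^{1/2}\boldsymbol\epsilon,\qquad \boldsymbol\theta=(\boldsymbol\mu,\boldsymbol\xi,\boldsymbol\Sigma),\quad\boldsymbol\Sigma\succ0, \tag{2}$$

where $\boldsymbol\epsilon$ is standard normal and independent of $z>0$. The law of $z$ is known and is not a point mass. The GH model takes $z\sim\mathrm{GIG}(\lambda,\chi,\psi)$, with density proportional to

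$$z^{\lambda-1}\exp\{-(\chi/z+\psi z)/2\}.$$

Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$.

We say that $\mathcal Q$ *identifies* the model if, for every $d$, the law of $\boldsymbol y$ determines $\boldsymbol\theta$.

Let $F_\beta$, $f_\beta$, and $q_\beta$ be the distribution function, density, and quantile function of $X_\beta=\beta z+\sqrt z\,\epsilon$. Then $x_i$ has the law of $\mu_i+\sigma_iX_{\xi_i/\sigma_i}$, where $\sigma_i^2=\Sigma_{ii}$. Put

$$T_{\beta_1,\beta_2}=q_{\beta_2}\circ F_{\beta_1}.$$

**Proposition 1.** *No quantizer with $e\le3$ identifies the model. For $e\ge3$, identification fails if and only if there are $\beta_1<\beta_2$, $b\in\mathbb R$, and $s>0$ such that $T_{\beta_1,\beta_2}$ agrees with an affine function at $b+s\tau_1,\dots,b+s\tau_{e-1}$.*

All proofs are in the appendices.

## 3. Related Work

### 3.1. Identification from Coarse Data

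The model and the one-bit obstruction are taken from Gao et al. (2026). For latent Gaussian variables, recovering the margins first and then each correlation is the classical polychoric method (Olsson, 1979). We use the same reduction, with the identity of Plackett (1954). The new difficulty is the unknown skewness of each margin.

### 3.2. Skewness Orders

Following van Zwet (1964), $F_{\beta_2}$ is more right-skewed than $F_{\beta_1}$ in the *convex transform order* if $T_{\beta_1,\beta_2}$ is convex. Its relation to crossings of distribution functions is classical. The order is known for gamma laws (van Zwet, 1964), sinh-arcsinh laws (Jones & Pewsey, 2009), and beta laws (Arab et al., 2020). We know of no earlier characterization for GH laws or general NVMMs.

### 3.3. Shape of GH Laws and Bessel Ratios

Yu (2011) proves that NVMMs inherit unimodality and log-concavity from the mixing density. The closest calculation to ours is Lemma 3.3 of Gaunt & Ouimet (2026). They differentiate GH probabilities in the skewness parameter and bound the resulting Bessel ratio to locate the median. Comparing several quantiles at once requires the second and third derivatives of that ratio.

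Monotonicity and convexity of such ratios are studied by Yang & Zheng (2017) and Yang & Tian (2018), and Segura (2021) treats them through Riccati equations. We use that method and claim no novelty for the elementary parts of Lemma 9.

## 4. The Two-Bit Criterion

Define

$$k_j(x,\beta)=\mathsf E\Big[z^j\exp\Big(-\frac{x^2}{2z}-\frac{\beta^2z}{2}\Big)\Big],\qquad M_\beta(x)=\mathsf E[z\mid X_\beta=x]=\frac{k_{1/2}}{k_{-1/2}}.$$

These functions are analytic where $x\beta\neq0$, and $f_\beta=(2\pi)^{-1/2}\exp(\beta x)k_{-1/2}$. Differentiating $F_\beta(x)=\mathsf E\,\Phi((x-\beta z)/\sqrt z)$ gives $\partial_\beta F_\beta=-M_\beta f_\beta$. Hence

$$\partial_\beta q_\beta(p)=M_\beta(q_\beta(p)) \tag{3}$$

whenever $\beta q_\beta(p)\ne0$. Since $q_\beta(p)$ is continuous and strictly increasing in $\beta$, at most two values of $\beta$ are excluded for each $p$.

**Theorem 2.** *For any mixing law, the following are equivalent.*

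*(a) Some four-level quantizer identifies the model.*

*(b) Every quantizer with at least four levels identifies the model.*

*(c) $T_{\beta_1,\beta_2}$ is strictly convex whenever $\beta_1<\beta_2$.*

*(d) $M_\beta$ is convex for every $\beta\ne0$, and $z$ is not exponential.*

*If $z$ is exponential, no quantizer identifies the model.*

Thus a better choice of thresholds can never repair a two-bit quantizer. The criterion also excludes all light-tailed mixing laws, including those with finite support.

**Corollary 3.** *If $\mathsf E\exp(tz)<\infty$ for all $t$, no four-level quantizer identifies the model.*

## 5. Analysis of the Generalized Hyperbolic Family

We first decide the convexity condition.

**Proposition 4.** *In the GH model, $M_\beta$ is convex for all $\beta\neq0$ if and only if $\chi\psi\ge\lambda(1-\lambda)$. The same inequality is necessary and sufficient for $F_\beta$ to increase with $\beta$ in the convex transform order.*

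In the coordinates $(\lambda,\sqrt{\chi\psi})$, the exceptional set is the half-disc $(\lambda-\frac12)^2+\chi\psi<\frac14$. The next result limits how badly the order can fail there.

**Proposition 5.** *If $\chi\psi<\lambda(1-\lambda)$ and $\beta_1<\beta_2$, then $q_{\beta_2}'/q_{\beta_1}'$ takes each positive value at most twice. Consequently, $T_{\beta_1,\beta_2}$ agrees with any affine function at no more than three points.*

Theorem 2 and Propositions 1, 4, and 5 together give the classification.

**Theorem 6.** *Let $z\sim\mathrm{GIG}(\lambda,\chi,\psi)$, and let $\mathcal Q$ have $e$ levels and arbitrary thresholds.*

*(i) If $\chi\psi\ge\lambda(1-\lambda)$ and $(\lambda,\chi)\ne(1,0)$, then $\mathcal Q$ identifies the model if and only if $e\ge4$.*

*(ii) If $\chi\psi<\lambda(1-\lambda)$, then $\mathcal Q$ identifies the model if and only if $e\ge5$.*

*(iii) If $(\lambda,\chi)=(1,0)$, then $\mathcal Q$ does not identify the model.*

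Identification alone does not exclude singular Fisher information, or diverging parameters that imitate the true law. Under a mild condition, neither occurs.

**Theorem 7.** *In the GH model, suppose that $\chi>0$, that $\mathsf E\sqrt z<\infty$, and that $\mathcal Q$ identifies the model. Then, for every $d$ and $\boldsymbol\theta$, the Fisher information $I(\boldsymbol\theta)$ of $\boldsymbol y$ is positive definite. The maximum likelihood estimator from $n$ independent observations exists with probability tending to one, and*

$$\sqrt n(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)\Rightarrow\mathcal N(0,I(\boldsymbol\theta)^{-1}).$$

*If $d=1$ and $e=4$, the likelihood has at most one stationary point, and such a point is its global maximizer.*

**Remark 8.** We do not use the blockwise concavity asserted in Theorem 2 of Gao et al. (2026). It cannot hold for every mixing law: under a $t$ distribution, the log-probability of a bounded cell tends to $-\infty$ only logarithmically in $|\mu|$.

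## 6. Examples

Theorem 6 gives the following values when location, skewness, and scatter are all unknown.

| Latent model | Mixing parameters | Minimal number of levels |
|---|---|---|
| GH skew-$t$ | $\lambda<0,\ \psi=0$ | 4 |
| Normal inverse Gaussian | $\lambda=-1/2$ | 4 |
| Hyperbolic | $\lambda=1,\ \chi>0$ | 4 |
| Variance-gamma | $\lambda>1,\ \chi=0$ | 4 |
| Asymmetric Laplace | $\lambda=1,\ \chi=0$ | no finite number |
| Variance-gamma | $0<\lambda<1,\ \chi=0$ | 5 |
| GH of index $1/2$ | $\chi\psi\ge1/4$ | 4 |
| GH of index $1/2$ | $\chi\psi<1/4$ | 5 |

For $\lambda=0$, equation (3) is explicitly solvable. Here $M_\beta(x)=\sqrt{(\chi+x^2)/(\psi+\beta^2)}$, so

$$q_\beta=\sqrt\chi\,\sinh\big(\operatorname{arsinh}(q_0/\sqrt\chi)+\operatorname{arsinh}(\beta/\sqrt\psi)\big).$$

In this case Proposition 4 reduces to the known ordering of sinh-arcsinh transforms.

## 7. Conclusion and Discussion

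We have characterized the NVMMs that two bits identify, and found the exact number of levels for every GH model. The positive results hold in every dimension. The negative results are witnessed in dimension one, and we do not determine whether dependence between coordinates can lower the requirement for a fixed $d\ge2$. The number of levels needed when the mixing parameters are also unknown remains open.

## Impact Statement

This work is theoretical. It indicates when an estimate from low-resolution data is ambiguous at every sample size.

## A. The Proofs for General Mixing Laws

### A.1. The Proof of Proposition 1

For $d=1$, two triples $(\mu_j,\sigma_j,\beta_j)$ give the same quantized law exactly when

$$T_{\beta_1,\beta_2}\big((\tau_l-\mu_1)/\sigma_1\big)=(\tau_l-\mu_2)/\sigma_2,\qquad 1\le l<e.$$

If $e\ge3$ and $\beta_1=\beta_2$, the triples coincide. Since $T_{\beta_1,\beta_2}$ is strictly increasing, an affine function that agrees with it at two points has positive slope. This proves the criterion for $d=1$. With at most two thresholds, such a function always exists.

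If the univariate model is identified, the margins of $\boldsymbol y$ determine $\boldsymbol\mu$, $\boldsymbol\xi$, and the diagonal of $\boldsymbol\Sigma$. Plackett's identity says that the derivative of the standard bivariate normal distribution function in its correlation equals its density. Conditioning on $z$ shows that $\mathsf P(x_i<\tau_1,x_j<\tau_1)$ has positive derivative in $\Sigma_{ij}$. So $\Sigma_{ij}$ is determined as well. $\square$

### A.2. The Proof of Theorem 2

For $\beta\neq0$, the function $M_\beta$ is even and continuous, with $M_\beta(0)=0$ if $k_{-1/2}(0,\beta)=\infty$. Since $\partial_xk_j=-xk_{j-1}$, the Cauchy–Schwarz inequality gives

$$M_\beta'=x\big(k_{1/2}k_{-3/2}/k_{-1/2}^2-1\big)>0\qquad(x>0).$$

Thus $M_\beta$ has a strict minimum at zero, and it is convex if and only if $M_\beta''\ge0$ on $(0,\infty)$.

If $z$ is exponential with rate $\psi/2$, then $f_\beta(x)\propto\exp(\beta x-\sqrt{\psi+\beta^2}\,|x|)$. For $\beta_1<\beta_2$, the map $T_{\beta_1,\beta_2}$ is therefore affine on $(0,\infty)$, and no quantizer identifies the model.

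Proposition 1 gives (c)⇒(b), and (b)⇒(a) is immediate.

**(a)⇒(d).** Suppose that $M_\beta$ is not convex. Write $\tau_2=(1-\omega)\tau_1+\omega\tau_3$. For a function $h$, put

$$\Delta_h(b,s)=(1-\omega)h(b+s\tau_1)+\omega h(b+s\tau_3)-h(b+s\tau_2).$$

Then $\Delta_{M_\beta}<0$ for a short triple of points where $M_\beta''<0$. Also $\Delta_{M_\beta}>0$ when the middle point is zero, and hence for a nearby triple avoiding zero. By (3),

$$T_{\beta,\beta+\varepsilon}(x)=x+\varepsilon M_\beta(x)+o(\varepsilon)\qquad(x\ne0).$$

For small $\varepsilon>0$, the continuous function $\Delta_{T_{\beta,\beta+\varepsilon}}$ takes both signs on the half-plane $s>0$. So it vanishes somewhere, and identification fails. Note also that $T_{\beta,\beta+\varepsilon}$ is not convex.

**(d)⇒(c).** Fix $p_1<p_2<p_3$ and write $x_i=q_\beta(p_i)$. Apart from finitely many $\beta$,

$$\partial_\beta\log\frac{x_3-x_2}{x_2-x_1}=\frac{M_\beta(x_3)-M_\beta(x_2)}{x_3-x_2}-\frac{M_\beta(x_2)-M_\beta(x_1)}{x_2-x_1}\ge0.$$

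Thus convexity of all $M_\beta$ implies convexity of $T_{\beta_1,\beta_2}$.

If strict convexity fails, then for some triple this derivative vanishes on an interval of nonzero $\beta$. On that interval, $M_\beta$ is affine on $[x_1,x_3]$. By evenness and analyticity, $M_\beta(x)=u+vx$ for all $x>0$, with $u\geq0$ and $v>0$ depending smoothly on $t=\beta^2/2$. Since $\partial_tk_j=-k_{j+1}$,

$$\partial_x\log k_{1/2}=-x/M,\qquad \partial_t\log k_{1/2}=M_t/M-M. \tag{4}$$

Equality of the mixed derivatives gives

$$x(u_t+v_tx)=uv_t-vu_t-v(u+vx)^2.$$

Comparing coefficients yields $v_t=-v^3$, $u_t=-2uv^2$, and $u(v^2-u)=0$. Integrating the first equation of (4) gives

$$k_{-1/2}\propto(u+vx)^{u/v^2-1}\exp(-x/v).$$

If $u=0$, then $f_\beta$ is not integrable at zero. Hence $u=v^2$, and

$$k_{-1/2}\propto\exp(-x/v)\propto\int_0^\infty z^{-1/2}\exp\Big(-\frac{x^2}{2z}-\frac z{2v^2}\Big)dz.$$

By uniqueness of Laplace transforms in the variable $1/z$, the mixing density is proportional to $\exp\{-(v^{-2}-\beta^2)z/2\}$. This contradicts (d). $\square$

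### A.3. The Proof of Corollary 3

If $M_1$ were convex, then $M_1(x)\ge vx$ for some $v>0$ and all large $x$. By (4), $k_{1/2}(x,1)$ would be at least a positive multiple of $\exp(-x/v)$. But $x^2/(2z)\ge tx-t^2z/2$ gives $k_{1/2}(x,1)=O(\exp(-tx))$ for every $t$. $\square$

## B. Estimates for Bessel Ratios

Let $K_\kappa$ be the modified Bessel function of the second kind. Put $\kappa=\lambda-\frac12$ and $c=\frac14-\kappa^2=\lambda(1-\lambda)$. For $r>0$, define

$$g=g_\kappa=-\frac{rK_\kappa'(r)}{K_\kappa(r)},\qquad m_\pm=g\pm\kappa=\frac{rK_{\kappa\pm1}(r)}{K_\kappa(r)},\qquad w=r+\tfrac12-g,\qquad Y=-g''.$$

**Lemma 9.** *We have $g'>0$, and $w$, $Y$, and $g'-1$ have the sign of $c$. If $c>0$, put $V=rY/g'$ and $\eta=-rY'/Y$. Then*

$$m_\pm>r,\qquad m_\pm V<m_\pm-rg'<1, \tag{5}$$

$$\eta<2+\frac{r^2}{(1+r)^2},\qquad r^3Y<c. \tag{6}$$

*Proof.* Bessel's equation gives $rg'=m_+m_--r^2$. This is positive, because $K_{\kappa+1}K_{\kappa-1}>K_\kappa^2$ by Cauchy–Schwarz. In particular $g\ge\sqrt{m_+m_-}>r$, so $w<\frac12$. The same equation, and its third derivative, read

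$$-rw'=c-(2r+1)w+w^2,\qquad rY''=6g'Y+(2g-3)Y'. \tag{7}$$

The large-argument expansion of $K_\kappa$, which may be differentiated termwise, gives

$$w=\frac c{2r}-\frac c{2r^2}+O(r^{-3}). \tag{8}$$

If $c=0$, then $w\equiv0$. Otherwise $Y'/c<0$ for large $r$. At a last zero of $Y'$ we would have $Y/c>0$, and hence $Y''/c>0$ by (7), which is impossible. So $Y/c$ decreases to zero. Integrating twice from infinity gives the remaining signs.

Now let $c>0$, so that $|\kappa|<\frac12$. Since $K_\nu$ increases with $|\nu|$, we have $m_\pm>r$. The function $m_\pm-rg'$ has derivative $rY>0$ and limit $\frac12\pm\kappa<1$. Moreover,

$$rg'/m_\pm=m_\mp-r^2/m_\pm=g_\kappa-g_{1\pm\kappa}+1.$$

This has positive derivative, because $g_\kappa'>1>g_{1\pm\kappa}'$ by the signs just proved. Its logarithmic derivative is $(1-V-rg'/m_\pm)/r$. This proves (5).

For (6), put $s=r/(1+r)$ and $\bar\eta=2+s^2$. By (8), $\eta=3-3/r+O(r^{-2})$, which is less than $\bar\eta$ for large $r$. Suppose that $\eta=\bar\eta$ somewhere, and work at the last such point $r$. There $\eta'\le\bar\eta'$. By (7), $r\eta'=\eta^2+(2g-2)\eta-6rg'$, and substitution gives

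$$r(\eta'-\bar\eta')=1+(1-s-s^2)^2-D,\qquad D=2w\bar\eta-6rw'.$$

Since $s+s^2\le r$, we reach a contradiction once we show that $D<\max\{1,2-2r\}$.

*Case $w<\frac1{12}$.* From this point onward, $(rw)'''=(3-\eta)Y>0$, while $(rw)'$ and $(rw)''$ tend to zero. Hence $(rw)'>0$, that is, $-rw'<w$. So $D\le12w<1$.

*Case $\frac1{12}\le w<\frac12$.* From (7), $c\le\frac14$, and $s^2\le r/4$,

$$D\le\tfrac32-2w+6w^2-\tfrac{23}2rw\le\max\big\{\tfrac{11}8-\tfrac{23}{24}r,\ 2-\tfrac{23}4r\big\},$$

where the last step uses convexity in $w$. The second entry is below $2-2r$. The first is below $2-2r$ for $r\le\frac12$ and below $1$ for $r\ge\frac12$.

Thus $\eta<\bar\eta<3$. It follows that $r^3Y$ increases, and its limit is $c$. $\square$

## C. The Proof of Proposition 4

Put

$$\alpha=\sqrt{\psi+\beta^2},\quad \rho=\beta/\alpha,\quad u=\alpha x,\quad a=\alpha\sqrt\chi,\quad r=\sqrt{u^2+a^2}.$$

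The posterior law of $z$ is $\mathrm{GIG}(\kappa,\chi+x^2,\alpha^2)$. Therefore

$$f_\beta\propto\exp(\rho u)\,r^\kappa K_\kappa(r),\qquad M_\beta=\frac{m_+(r)}{\alpha^2},\qquad M_\beta''=\frac{a^2g'}{r^3}-\frac{u^2Y}{r^2}. \tag{9}$$

If $c\le0$, Lemma 9 gives $M_\beta''\ge0$ for $x\neq0$, with strict inequality when $\chi>0$.

If $c>0$, write

$$r^3M_\beta''=a^2(g'+rY)-r^3Y.$$

By Lemma 9 this exceeds $a^2-c$, and by (8) it tends to $a^2-c$ as $x\to\infty$. So $M_\beta$ is convex exactly when $\chi(\psi+\beta^2)\ge c$, and it is then strictly convex. This holds for all $\beta\ne0$ exactly when $\chi\psi\ge c$.

Appendix A.2 shows that convexity of all $M_\beta$ is equivalent to convexity of all $T_{\beta_1,\beta_2}$ with $\beta_1<\beta_2$. $\square$

## D. The Proof of Proposition 5

Here $c>0$, $\psi>0$, and $|\rho|<1$. We assume $\chi>0$ until the end of D.3, so that (3) holds everywhere and is an analytic differential equation.

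### D.1. Motion of the Quantile Derivatives

Evaluate $f_\beta$, $M_\beta$, and their derivatives at $x=q_\beta(p)$. Define

$$A=\partial_pq_\beta=\frac1{f_\beta},\qquad B=\partial_p\log A=-\frac{f_\beta'}{f_\beta^2},\qquad C=B^2-\partial_pB=\frac{(\log f_\beta)''}{f_\beta^2}.$$

Differentiating (3) in $p$ gives

$$\partial_\beta A=M_\beta'A,\qquad\partial_\beta B=M_\beta''A,\qquad\partial_\beta(C-B^2/2)=-M_\beta'''A^2.$$

Write $\beta=\sqrt\psi\sinh\phi$, and let a dot denote $\partial_\phi=\alpha\,\partial_\beta$ at fixed $p$. With $\tilde A=\alpha A$ and $v=um_+/r^2$, we have

$$\dot u=m_++\rho u,\quad \dot a=\rho a,\quad\dot r=(v+\rho)r,\quad\dot{\tilde A}=(ug'/r+\rho)\tilde A. \tag{10}$$

In particular, once $u$ is positive it stays positive. Put

$$P=\frac{a^2g'}{r^3}\tilde A,\qquad N=\frac{u^2Y}{r^2}\tilde A,\qquad W=\frac u{r^2}\tilde A.$$

For $u\ne0$, also put $t=a^2/u^2$ and $\Theta_\pm=m_\pm-rg'-tm_\pm$. At fixed $a$,

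$$\partial_u(um_\pm/r^2)=-u^2\Theta_\pm/r^4. \tag{11}$$

From (9) and (11),

$$B=(um_-/r^2-\rho)\tilde A,\qquad C=\Theta_-W^2,\qquad\dot B=P-N. \tag{12}$$

At $u=0$ we have $C=-m_-\tilde A^2/a^2<0$ and $\dot B>0$. For $u>0$, differentiating the two terms of $M_\beta''$ and using $\eta<3$ gives

$$\dot C-B\dot B=W\{(3+V)P-(\eta-2t)N\}>W(3P-\eta N)>3W\dot B. \tag{13}$$

**Lemma 10.**

*(i) If $\dot B\le0$, then $u\ne0$, $\Theta_\pm>0$, and $C>0$.*

*(ii) For either sign, $u>0$ and $\Theta_\pm\ge0$ imply $um_\pm/r^2>1$. Hence $C\ge0$ implies $uB>0$.*

*(iii) If $u>0$, then $\dot\Theta_\pm>0$.*

*Proof.* (i) For $u\neq0$ we have $N/P=V/t$. So $\dot B\le0$ means $t\le V$, and (5) applies.

(ii) For $u>0$, (5) gives $\partial_u\Theta_\pm=uY+(t/u)(2m_\pm-u^2g'/r)>0$. By (11), $um_\pm/r^2$ is strictly decreasing beyond the given point, and its limit is $1$. The last claim follows from (12) and oddness in $u$.

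(iii) By (10),

$$\dot\Theta_\pm=rg'(V-t)(v+\rho)+2tm_\pm m_+/u.$$

If $V\ge t$, then $v>1$ by (i) and (ii), so the expression is positive. If $V<t$, the first term is at least $-rg't(v+1)$. Positivity then follows from $rg'<m_\pm$ and $v+1\le2m_+/u$. $\square$

By (i) and (ii), $B=0$ implies $C<0$ and $\dot B>0$. So $B$ can cross zero only upward, both in $\phi$ and in $p$.

### D.2. A Return Inequality

Subscripts $1$ and $2$ denote values at $\phi_1$ and $\phi_2$.

**Lemma 11.** *Fix $p$. If $\phi_1<\phi_2$ and $B_1=B_2>0$, then $C_2>C_1$.*

*Proof.* **Step 1: the case $\dot B_1\le0$.** By Lemma 10, we have $u>0$, $\Theta_+>0$, and $v>1$ throughout $[\phi_1,\phi_2]$. So $r$ increases. Put $\delta=u\Theta_+/r^2$. By (5), $0<\delta<1/r$. Since $g'>1$, $m_+>r$, and $1+t=r^2/u^2$,

$$v-\delta=\frac u{r^2}(rg'+tm_+)\ge\max\{ug'/r,\,1\}.$$

Equation (10) and Lemma 10(iii) now give

$$\dot W=-\delta W,\qquad \frac{\dot P}P=\frac{ug'}r-3v-V(v+\rho)\le-2v-\delta,\qquad\frac{\dot\delta}\delta\ge\frac{m_+}u-2v-\rho\ge-v-1.$$

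Let

$$H=\frac{2(\delta+2)^2}{\delta+4},\qquad k=\frac{d\log H}{d\log\delta}=\frac{2\delta}{\delta+2}-\frac\delta{\delta+4}\in(0,2).$$

Using $v\ge1+\delta$, we find

$$\partial_\phi\log(H/P)\ge2v+\delta-k(v+1)\ge2+3\delta-k(\delta+2)=H.$$

Thus $\partial_\phi(P/H)\le-P$, and $\bar P(\phi):=\int_\phi^{\phi_2}P$ is at most $P/H$. Since $\delta/H=\frac12-2/(\delta+2)^2$,

$$\delta\bar P\le\gamma(r)P,\qquad\gamma(r)=\frac12-\frac{2r^2}{(1+2r)^2}.$$

The function $\gamma$ decreases. Integration by parts gives

$$\int_\phi^{\phi_2}WP=W\bar P-\int_\phi^{\phi_2}\delta W\bar P\ \ge\ W\bar P-\gamma(r(\phi))\int_\phi^{\phi_2}WP.$$

Let $\bar W(\phi)=\int_\phi^{\phi_2}WP\,/\bar P(\phi)$. Then, by (6),

$$3\bar W\ge\frac{3W}{1+\gamma(r)}=\Big(2+\frac{8r^2}{3+12r+8r^2}\Big)W\ge\Big(2+\frac{r^2}{(1+r)^2}\Big)W>\eta W.$$

Since $W$ decreases, so does $\bar W$. Also $B_1=B_2$ means $\int N=\int P$ over $[\phi_1,\phi_2]$. Therefore

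$$\int\eta WN\le3\bar W(\phi_1)\int N=3\int WP,$$

and (13) gives $C_2>C_1$.

**Step 2: the general case.** Call a pair $\phi_1<\phi_2$ *bad* if $B_1=B_2>0$ and $C_2\le C_1$. Suppose one exists. Then $B>0$ between its endpoints.

Bad pairs inside this interval cannot shrink to a point. Such a point would have $\dot B=0$ and $\dot C\le0$, while Lemma 10 gives $u>0$ and (13) gives $\dot C>0$. By compactness, we may take the bad pair to be a shortest one.

Then $B\ne B_1$ in its interior, since otherwise one of the two pieces would be bad. Step 1 gives $\dot B_1>0$. Hence $B>B_1$ in the interior and $\dot B_2\le0$. By Lemma 10, $C_1\ge C_2>0$ and $u>0$ throughout. Since $C=\Theta_-W^2$ and $\Theta_-$ strictly increases, $W_1>W_2$.

For small $\varepsilon>0$, let $\phi_1'<\phi_2'$ be the first and last times in the interval at which $B=B_1+\varepsilon$. They tend to the endpoints as $\varepsilon\to0$. By analyticity, $B$ is monotone on the two end pieces. Integrating $\dot C>(B+3W)\dot B$ over these pieces gives

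$$C(\phi_1')\ge C_1+(B_1+3W_1)\varepsilon+o(\varepsilon),\qquad C(\phi_2')\le C_2+(B_1+3W_2)\varepsilon+o(\varepsilon).$$

So $(\phi_1',\phi_2')$ is a shorter bad pair, a contradiction. $\square$

### D.3. Counting Crossings

Fix $\beta_1<\beta_2$ and let $R=A_2/A_1$, a function of $p$. Then $(\log R)'=B_2-B_1$. At a zero of this difference, its derivative is $C_1-C_2$.

- If $B_1>0$, the zero is a strict downward crossing, by Lemma 11.
- If $B_1<0$, it is a strict upward crossing. This follows from the reflection $(\beta,p)\mapsto(-\beta,1-p)$, which changes the sign of $B$ and preserves $C$.
- The case $B_1=B_2=0$ is impossible, since $B$ crosses zero only upward in $\phi$.

The sets $\{B_1<0\}$ and $\{B_1>0\}$ are consecutive intervals, and each contains at most one zero. If there is at most one zero in total, $R$ takes each value at most twice. Otherwise $R$ decreases, increases, and decreases.

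By l'Hôpital's rule, $pA\to1/(\alpha+\beta)$ as $p\to0$ and $(1-p)A\to1/(\alpha-\beta)$ as $p\to1$. Hence

$$R(0+)=\exp(\phi_1-\phi_2)<1<\exp(\phi_2-\phi_1)=R(1-).$$

The first decreasing branch lies below $1$ and the last lies above $1$. Again each value is taken at most twice.

Now let $\chi=0$. Each $A$ is continuous and can vanish only at $p=F_\beta(0)$, so $R$ is continuous with values in $[0,\infty]$. For $p$ outside $[F_{\beta_2}(0),F_{\beta_1}(0)]$, the quantile avoids zero and $\dot B=-N<0$, so $R$ decreases. Inside that interval $u_1<0<u_2$, so $B_1<0<B_2$ by (5) and (12), and $R$ increases. The limits are unchanged, and the same conclusion holds.

Finally, Rolle's theorem shows that $q_{\beta_2}-sq_{\beta_1}-b$ has at most three zeros for any $s>0$ and $b$. $\square$

## E. The Proof of Theorem 7

We use the theorem of Birch (1964) in the following form. Suppose the cell probabilities $\pi(\boldsymbol\theta)$ of a finite model are positive and $C^1$ on an open parameter set. Suppose that their Jacobian at $\boldsymbol\theta_0$ has full column rank, and that $\pi(\boldsymbol\theta_n)\to\pi(\boldsymbol\theta_0)$ implies $\boldsymbol\theta_n\to\boldsymbol\theta_0$. Then maximum likelihood is asymptotically normal with covariance $I(\boldsymbol\theta_0)^{-1}$. The last hypothesis also confines the maximization to a compact neighborhood of $\boldsymbol\theta_0$ with probability tending to one, which gives existence.

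**Smoothness.** Given $z$, the derivatives of the cell probabilities are bounded, locally uniformly in $\boldsymbol\theta$, by a multiple of $z^{-1/2}+z^{1/2}$. This is integrable, so $\pi$ is $C^1$.

**Rank.** Let $j=1$ in case (i) of Theorem 6 and $j=2$ in case (ii). There are at least $j+2$ thresholds. We claim that $M_\beta'$ takes each value at most $j$ times.

In case (i), $M_\beta$ is strictly convex. This follows from Appendix C, except when $\psi=\beta=0$, where $M_0=(\chi+x^2)/(-2\lambda-1)$. In case (ii), inequality (13) says that $r^3M_\beta''$ strictly decreases for $x>0$. So on $(0,\infty)$ the positive function $M_\beta'$ has at most two monotone branches. Since $M_\beta'$ is odd, the claim follows.

A direction in the kernel of the Jacobian satisfies, in each coordinate,

$$d\mu+x_l\,d\sigma+\sigma M_\beta(x_l)\,d\beta=0,\qquad x_l=(\tau_l-\mu)/\sigma.$$

Rolle's theorem forces $d\beta=0$, and then $d\mu=d\sigma=0$. The positive derivative in Appendix A.1 forces the off-diagonal components to vanish.

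**Continuity of the inverse.** Suppose $\pi(\boldsymbol\theta_n)\to\pi(\boldsymbol\theta_0)$, and fix a coordinate. Then $\tau_l=\mu_n+\sigma_nq_{\beta_n}(p_{l,n})$, where the cumulative cell probabilities $p_{l,n}$ tend to their true values $p_l$. Along a subsequence on which $\beta_n$ converges, $\mu_n$ and $\sigma_n$ converge too, with $\lim\sigma_n>0$. Identification forces the limits to be the true values.

Suppose instead that $\beta_n\to\pm\infty$ along a subsequence. Then $q_{\beta_n}/|\beta_n|$ tends locally uniformly to the quantile function $q_\infty$ of $\pm z$. So $q_\infty$ agrees with an increasing affine function of $q_{\beta_0}$ at all the $p_l$. By Rolle's theorem, $q_\infty'/q_{\beta_0}'$ takes some value at least $j+1$ times.

This ratio is analytic, and it is nonconstant because $q_\infty$ is bounded on one side. Near each of these points it either crosses the nearby levels on both sides once, or those on one side twice. Hence some level $s>0$ is crossed at least $j+1$ times. Thus $q_\infty-sq_{\beta_0}$ has increments of alternating signs on $j+2$ successive intervals. The same holds for $q_{\beta_n}/|\beta_n|-sq_{\beta_0}$ when $n$ is large. Then $q_{\beta_n}'/q_{\beta_0}'$ takes one value at least $j+1$ times, contradicting Theorem 2(c) or Proposition 5.

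The marginal parameters therefore converge. So do the correlations, since the bivariate probability in Appendix A.1 is continuous and strictly increasing in the correlation on $[-1,1]$. Birch's theorem applies.

**Stationary points.** If $d=1$ and $e=4$, the Jacobian of $\pi$ maps onto the tangent space of the probability simplex. At a stationary point of the likelihood, $\pi$ must therefore equal the vector of empirical frequencies. Such a point is a global maximizer, and it is unique by identification. $\square$
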